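# The cost of not linking response to survival in two-sample statistics for binary and time-to-event outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal L$-class of Bofill Roig and Gómez Melis compares two groups through their response rates and Kaplan–Meier curves. These contrasts ignore which patients responded, although the response carries information on censored survival times. We determine the resulting loss of asymptotic efficiency. We assume that the response is always observed, that censoring is independent of the pair of outcomes, and that the groups have the same law up to contiguous alternatives. We obtain the whole spectrum of losses from two linear differential equations. If the hazard of non-responders is between $1$ and $\theta$ times that of responders, then the generalized variance of any number of $\mathcal L$-statistics is at most $\theta$ times the semiparametric bound, whatever the weights and the amount of censoring. This factor is best possible. If the hazard ratio is only confined to $[1/\theta,\theta]$, no such bound exists, and we characterize the possible spectra up to closure. For ordered hazards we also find the worst-case efficiency of a single statistic. With equal weights and $\theta=2$ it is at least $17/18$.

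## 1. Introduction

Cancer trials often record a short-term binary response together with a long-term survival time. Bofill Roig and Gómez Melis (2020) test the two outcomes jointly. They add a standardized difference in proportions to a standardized weighted Kaplan–Meier statistic (Pepe and Fleming, 1989), and call the resulting family the $\mathcal L$-class. The link between a patient's two outcomes enters only through the standard error.

That link could also be used in the contrast itself, since a censored responder usually has a better prognosis than a censored non-responder. We ask how much the $\mathcal L$-class gives up by not doing so. The class is infinite-dimensional, and its members may be used together in a maximum test or a confidence region. The question therefore concerns the whole class as well as each member.

Recovering censored information from auxiliary outcomes has a long history (Cox, 1983; Fleming et al., 1994; Malani, 1995). Robins and Rotnitzky (1992) developed the semiparametric theory. The work closest to ours is that of Murray and Tsiatis (1996, 2001). They average Kaplan–Meier curves over prognostic strata, show that this reduces the variance, and build tests on the result. More recently, Mukhin et al. (2026) studied the gain from observing recurrence, and Farina et al. (2026) bounded the gain from additional covariate-only subjects by an explained variance. These results describe the gain for a given estimand under a given joint law. We know of no earlier sharp bound that depends only on the hazard ratio between responders and non-responders, or that covers all weights jointly.

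Our main finding is that, when the two hazards are ordered and have bounded ratio, there is only a finite total amount of efficiency to recover. Adding statistics cannot push the loss beyond this amount, and neither can heavier censoring.

Section 2 defines the statistics and their efficiency. Section 3 gives the exact formula and the bounds for the whole class, and Section 4 treats a single choice of weights. Section 5 works out an example, and Section 6 is a discussion. All proofs are in the Supplementary material at the end.

## 2. The $\mathcal L$-class and its efficient counterpart

Group $i=0,1$ has $n^{(i)}$ patients, and $n=n^{(0)}+n^{(1)}$. Each patient has a response $X\in\{0,1\}$, a survival time $T$ and a censoring time $C$. We observe $(X,\,T\wedge C,\,I\{T\le C\})$. Let $\hat p^{(i)}$ be the response rate and $\hat S^{(i)}$ the Kaplan–Meier curve in group $i$. Put

$$U(a,Q)=\sqrt{\frac{n^{(0)}n^{(1)}}{n}}\left\{a\,(\hat p^{(1)}-\hat p^{(0)})+\int_0^\tau Q\,(\hat S^{(1)}-\hat S^{(0)})\,dt\right\}.$$

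The $\mathcal L$-statistic with outcome weights $\omega_b,\omega_s>0$ and weight function $Q$ is asymptotically equivalent to $U(\omega_b/\sigma_b,\ \omega_sQ/\sigma_s)$. Here $\sigma_b^2$ and $\sigma_s^2$ are the limiting variances of $U(1,0)$ and $U(0,Q)$.

We therefore identify the class with the pairs $(a,Q)$ in which $a>0$, and $Q\ge0$ is piecewise continuous, of bounded variation and not almost everywhere zero. A comparison that starts at a later time $\tau_0$ corresponds to $Q=0$ on $[0,\tau_0)$.

Let $\hat S_1^{(i)}$ and $\hat S_0^{(i)}$ be the Kaplan–Meier curves of responders and non-responders. Define $\tilde U(a,Q)$ by replacing $\hat S^{(i)}$ with the estimator of Murray and Tsiatis,

$$\tilde S^{(i)}=\hat p^{(i)}\hat S^{(i)}_1+(1-\hat p^{(i)})\hat S^{(i)}_0 .$$

The two statistics estimate the same contrast, and $\tilde U$ is efficient (Lemma 3.1). Write $V(a,Q)$ and $\tilde V(a,Q)$ for their limiting variances.

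Take finitely many linearly independent members of the class, and let $\Sigma$ and $\tilde\Sigma$ be the limiting covariance matrices of the two versions. Their *joint efficiency* is $\det\tilde\Sigma/\det\Sigma$. For one statistic this is the Pitman efficiency. For several, it is the squared ratio of the volumes of the two confidence ellipsoids. The efficiency of the whole class is

$$\mathcal E=\inf\ \frac{\det\tilde\Sigma}{\det\Sigma},$$

where the infimum is over all finite families, of any size.

We also define the *losses* $\delta_1\ge\delta_2\ge\dots\ge0$ by

$$\delta_j=\sup_{\dim \mathcal F=j}\ \min_{(a,Q)\in \mathcal F\setminus\{0\}}\left\{1-\frac{\tilde V(a,Q)}{V(a,Q)}\right\},$$

where $\mathcal F$ ranges over subspaces of the linear span of the class.

## 3. Large sample results

### 3.1. Further notation and assumptions

We assume the following.

* **(A1)** The groups are independent random samples, $n^{(i)}/n\to\pi^{(i)}\in(0,1)$, and $(X,T,C)$ has the same law in both groups.
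* **(A2)** $X$ is always observed, $p=\Pr(X=1)\in(0,1)$, and $C$ is independent of $(X,T)$.
* **(A3)** On $[0,\tau]$, $T$ has hazard $\lambda_x$ given $X=x$, and $C$ has hazard $\gamma$. These functions are bounded and piecewise continuous, and $\lambda_0+\lambda_1$ is bounded away from zero.

Both statistics are regular, so contiguous alternatives shift them equally and leave their covariances unchanged. Groups with different laws are treated in Section 6. Assumption (A2) is stronger than requiring $C$ to be independent of $X$ and of $T$ separately.

Let $S$, $f$ and $\lambda$ be the survival function, density and hazard of $T$, and let $G$ be the survival function of $C$. Let $p_t=\Pr(X=1\mid T>t)$, so that $\lambda=p_t\lambda_1+(1-p_t)\lambda_0$. Define

$$\kappa=\frac{p_t(1-p_t)(\lambda_0-\lambda_1)^2}{\lambda},\qquad \ell=\frac{\lambda_0\lambda_1}{\lambda},\qquad w=S\,p_t(1-p_t).$$

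Thus $\kappa$ is the variance of the hazard among patients at risk, divided by its mean. For $\theta>1$ put

$$\eta=\left(\frac{\theta-1}{\theta+1}\right)^2 .$$

Several results use the following ordering condition.

* **($\mathrm O_\theta$)** We have $\lambda_1\le\lambda_0$ on $[0,\tau]$. For some $c_0\in[0,\tau)$, $\gamma=0$ on $[0,c_0)$ and $\lambda_0\le\theta\lambda_1$ on $[c_0,\tau]$.

One may always take $c_0=0$ if the ratio is bounded throughout. A positive $c_0$ allows responders to have zero hazard during an initial period in which nobody is censored.

### 3.2. The spectrum of losses

We begin with the variance decomposition. It is essentially known (Robins and Rotnitzky, 1992; Murray and Tsiatis, 1996), and we derive it in the form that we need.

**Lemma 3.1.** *Assume (A1)–(A3), and put*

$$h(t)=-\frac1{S(t)}\int_t^\tau QS\,du,\qquad \beta(c)=\int_c^\tau h\,w\,(\lambda_1-\lambda_0)\,dt .$$

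*Then $\tilde V$ is the semiparametric variance bound, and*

$$V=a^2p(1-p)+2a\beta(0)+\int_0^\tau\frac{h^2f}{G}\,dt,\qquad V-\tilde V=\int_0^\tau\frac{\beta(c)^2}{w(c)}\,\frac{\gamma(c)}{G(c)}\,dc. \tag{1}$$

The next theorem determines all the losses at once.

**Theorem 3.2.** *Assume (A1)–(A3). For $z\in\mathbb C$, let $(D_z,H_z)$ solve*

$$D'=-\kappa H,\qquad H'=z\gamma D-(\gamma+\kappa+\ell)H, \tag{2}$$

*with $D(0)=H(0)=1$. Then $\sum_j\delta_j<\infty$, $D_0(\tau)>0$, and*

$$\prod_{j\ge1}(1-z\delta_j)=\frac{D_z(\tau)}{D_0(\tau)},\qquad \mathcal E=\prod_{j\ge1}(1-\delta_j)=\frac{D_1(\tau)}{D_0(\tau)} .$$

### 3.3. Sharp bounds

Our main result identifies the worst case over censoring, and then the worst case over ordered hazards.

**Theorem 3.3.** *Assume (A1)–(A3).*

*(a) Fix the law of $(X,T)$ and $c_0\in[0,\tau)$. Over all censoring laws with $\gamma=0$ on $[0,c_0)$,*

$$\inf\mathcal E=\exp\left(-\int_{c_0}^\tau\kappa\,dt\right).$$

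*(b) Under ($\mathrm O_\theta$), every finite linearly independent family of $\mathcal L$-statistics satisfies*

$$\frac{\det\tilde\Sigma}{\det\Sigma}\ \ge\ \mathcal E\ \ge\ \frac1{p+\theta(1-p)}\ \ge\ \frac1\theta .$$

*For every $p$ and $\theta$, the infimum of $\mathcal E$ over the laws satisfying ($\mathrm O_\theta$) equals $1/\{p+\theta(1-p)\}$.*

In particular, $\sum_j\delta_j\le\log\theta$ under ($\mathrm O_\theta$). The confidence ellipsoid of $m$ statistics has at most $\sqrt\theta$ times the volume of the efficient one, for every $m$. If the binary event is harmful, so that the hazards are ordered the other way, the theorem applies after exchanging the labels of $X$.

When the hazards may cross, the amount of censoring matters. A single inequality then describes which spectra are possible.

**Theorem 3.4.** *Fix $\theta>1$ and $g\in(0,1]$. Consider the laws that satisfy (A1)–(A3), have $G(\tau)=g$, and have $\lambda_1/\theta\le\lambda_0\le\theta\lambda_1$ on $[0,\tau]$.*

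*(a) For each such law, $\delta_1<\eta$ and*

$$\prod_{j\ge1}\left(1-\frac{\delta_j}{\eta}\right)\ \ge\ g\,(1-\delta_1). \tag{3}$$

*(b) Conversely, suppose that $\eta>d_1\ge\dots\ge d_m\ge0$ and $\prod_{j\le m}(1-d_j/\eta)\ge g(1-d_1)$. Then there is a sequence of such laws along which $\delta_j\to d_j$ for $j\le m$ and $\delta_j\to0$ for $j>m$.*

Taking all $d_j=\eta/2$, with $m$ large and $g$ small, makes $\mathcal E$ arbitrarily close to zero. So the ordering in Theorem 3.3(b) cannot be dropped, however close $\theta$ is to $1$.

Together, the two theorems control procedures that use many statistics.

**Corollary 3.5.** *Assume (A1)–(A3) and ($\mathrm O_\theta$) with $c_0=0$. For every finite linearly independent family of $\mathcal L$-statistics, every vector $\mu$ and every Borel set $\mathcal A$,*

$$\big|N(\mu,\Sigma)(\mathcal A)-N(\mu,\tilde\Sigma)(\mathcal A)\big|\le\frac{\theta-1}{\theta+1}\sqrt{\frac{\log\theta}{8}} .$$

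For $\theta=2$ the bound is below $0.1$. It applies to any fixed rejection region in the limiting normal experiment, at any local alternative, however many weights are involved.

## 4. On the choice of weights

A trial will usually prespecify one statistic. Its worst-case efficiency is governed by the constant

$$\eta_+(\theta)=1-\inf_{0<q<1}\int_0^1\frac{\theta s^{\theta-1}}{q+(1-q)\theta s^{\theta-1}}\,ds .$$

**Theorem 4.1.** *Assume (A1)–(A3) and ($\mathrm O_\theta$). Every $\mathcal L$-statistic with outcome weights $(\omega_b,\omega_s)$ satisfies*

$$\frac{\tilde V}{V}\ \ge\ 1-\eta_+(\theta)\,\{1-G(\tau)\}\,\frac{\omega_s^2}{\omega_b^2+\omega_s^2}.$$

*For fixed $(\omega_b,\omega_s)$, the infimum of $\tilde V/V$ over these laws and over $Q$ is $1-\eta_+(\theta)\,\omega_s^2/(\omega_b^2+\omega_s^2)$. Moreover, $\eta_+(\theta)\le\eta$.*

With equal weights, the efficiency is therefore at least $17/18$ when $\theta=2$ and at least $7/8$ when $\theta=3$, for every $Q$ and any amount of censoring. Little is lost by using $\eta$ in these figures, since $\eta_+(2)\approx0.104$ and $\eta_+(3)\approx0.225$.

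## 5. Example

Let $\lambda_1=1$ and $\lambda_0=\theta$, and let $\gamma$ be constant. Put

$$R(t)=\exp\left\{-\int_0^t(\gamma+\kappa+\ell)\,du\right\}. \tag{4}$$

Here $\lambda'=-\kappa\lambda$ and $\ell\lambda=\theta$, so $(\theta+\gamma\lambda,\ \gamma\lambda)$ solves (2) with $z=1$. Its Wronskian with $(D_1,H_1)$ is $\theta R$. Reduction of order gives

$$\mathcal E=\frac{\theta+\gamma\lambda(\tau)}{1-\int_0^\tau\kappa R\,dt}\left\{\frac1{\theta+\gamma\lambda(0)}-\theta\int_0^\tau\frac{\kappa R}{(\theta+\gamma\lambda)^2}\,dt\right\}.$$

Take $\theta=2$, $p=1/2$ and $\gamma=1$, and let $\tau\to\infty$. Then $5/12$ of the patients are censored. With $s=e^{-t}$,

$$\lambda=\frac{1+2s}{1+s},\qquad R=\frac{2s^3}{1+s},\qquad \kappa\,dt=\frac{|ds|}{(1+s)(1+2s)}.$$

Partial fractions give

$$\mathcal E\to\frac{3\log3}{8\log2+2\log3-4}\approx0.881 .$$

This is the joint efficiency of the entire class. By Theorem 3.3, no other censoring law can bring it below $2/3$.

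## 6. Discussion

When responders have the lower hazard and the hazard ratio is moderate, the $\mathcal L$-class is close to efficient, both member by member and jointly. Under our assumptions, a large gain from stratifying on response requires a large hazard ratio or, for joint inference, hazards that cross.

If the groups have different laws and the weights are deterministic, the joint efficiency of any family is at least $\mathcal E^{(0)}\mathcal E^{(1)}$, where $\mathcal E^{(i)}$ is computed from group $i$ (Section S6). This product is at least $\theta^{-2}$ when both groups satisfy ($\mathrm O_\theta$). We do not claim that this bound is sharp.

All our results are first-order asymptotic, and they do not measure the small-sample cost of stratifying. We have also not treated a response that can itself be censored.

## Supplementary material

### S1. Proof of Lemma 3.1

By (A1), the two-sample limiting covariances equal the one-sample covariances of the influence functions. We therefore work in one group. Let $N(t)=I\{T\le t,\,T\le C\}$ and $Y(t)=I\{T\wedge C\ge t\}$.

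Put $\varphi(t)=\int_0^{t\wedge\tau}Q\,du$. Then $\int_0^\tau QS\,dt=\mathbb E\varphi(T)$ and $h(t)=\varphi(t)-\mathbb E\{\varphi(T)\mid T>t\}$. The conditional mean in this expression has derivative $-h\lambda$. Hence, on $\{T>c\}$,

$$\varphi(T)-\mathbb E\{\varphi(T)\mid T>c\}=h(T)I\{T\le\tau\}-\int_c^{T\wedge\tau}h\lambda\,dt .$$

The right side is a martingale integral. Taking its variance, and its covariance with $X$, gives

$$A(c):=S(c)\operatorname{Var}\{\varphi(T)\mid T>c\}=\int_c^\tau h^2f\,dt,\qquad S(c)\operatorname{Cov}\{X,\varphi(T)\mid T>c\}=\beta(c). \tag{5}$$

For the second identity we used $Sp_t(\lambda_1-\lambda)=w(\lambda_1-\lambda_0)$.

By the standard Kaplan–Meier expansion (Andersen et al., 1993, Section IV.3), $\int Q\hat S$ has influence function $\int_0^\tau(h/G)(dN-Y\lambda\,dt)$. By (A2), its variance is $\int h^2f/G$ and its covariance with $X$ is $\beta(0)$. This proves the formula for $V$. Since $1/G(t)=1+\int_0^t\gamma/G$, Fubini's theorem gives

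$$\int_0^\tau\frac{h^2f}{G}\,dt=A(0)+\int_0^\tau A(c)\frac{\gamma(c)}{G(c)}\,dc. \tag{6}$$

Let $h_x$ be the analogue of $h$ in stratum $X=x$, and let $\mu_x=\mathbb E\{\varphi(T)\mid X=x\}$. Applying the same expansion in each stratum, $a\hat p+\int Q\tilde S$ has influence function

$$(a+\mu_1-\mu_0)(X-p)+\int_0^\tau\frac{h_X}{G}\,(dN-Y\lambda_X\,dt). \tag{7}$$

The two terms are uncorrelated. By (6) in each stratum, the second has variance $W(0)+\int_0^\tau W\gamma/G$, where $W(c)$ is $S(c)$ times the within-stratum variance of $\varphi(T)$ given $T>c$.

Since $X$ is binary, the analysis of variance and (5) give $W=A-\beta^2/w$. Also $w(0)=p(1-p)$ and $\mu_1-\mu_0=\beta(0)/w(0)$. Substituting these proves (1).

Finally, (7) is the score at $\varepsilon=0$ of the submodel with response probability $p+\varepsilon(a+\mu_1-\mu_0)p(1-p)$, hazards $\lambda_x(1+\varepsilon h_x/G)$, and unchanged censoring. An influence function of a regular estimator that lies in the tangent space is the efficient one (Bickel et al., 1993, Chapter 3). ∎

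### S2. Proof of Theorem 3.2

**The loss operator.** Direct calculation gives

$$\kappa+\ell=(1-p_t)\lambda_1+p_t\lambda_0=-w'/w .$$

So the function $R$ defined in (4) equals $Gw/w(0)$. In $L^2[0,\tau]$, put

$$k=h\sqrt{f/G},\qquad b=\operatorname{sign}(\lambda_1-\lambda_0)\sqrt{\kappa R}.$$

Then $\beta(c)=\sqrt{w(0)}\int_c^\tau bk\,dt$, and (1) becomes

$$V=\big(a\sqrt{w(0)}+\langle b,k\rangle\big)^2+\langle k,(I-B)k\rangle,\qquad V-\tilde V=\int_0^\tau\frac{\gamma(c)}{R(c)}\Big(\int_c^\tau bk\,dt\Big)^2dc=\langle k,Kk\rangle .$$

Here $B$ has kernel $b(s)b(t)$, and $K$ has kernel $b(s)b(t)\int_0^{s\wedge t}\gamma/R$.

The operator $K$ is of the form $M^*M$ with $M$ Hilbert–Schmidt. It is therefore positive and of trace class, and its trace is the integral of its kernel along the diagonal. Also $\kappa R\le-R'$, so $\|b\|^2\le1-R(\tau)<1$. Define

$$J=(I-B)^{-1/2}K(I-B)^{-1/2},\qquad y=\big(a\sqrt{w(0)}+\langle b,k\rangle,\ (I-B)^{1/2}k\big)\in\mathbb R\oplus L^2 .$$

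Then $V=\|y\|^2$ and $V-\tilde V=\langle y,(0\oplus J)y\rangle$.

The vectors $y$ arising from the span of the class are dense. Indeed, any smooth $\Psi$ with $\Psi(\tau)=0$ equals $\int_t^\tau QS$ for the Lipschitz function $Q=-\Psi'/S$. Any pair $(a,Q)$ with $Q$ Lipschitz is a difference of two members of the class. The corresponding $k$ is $-\Psi\sqrt{f/G}/S$, and $\sqrt{f/G}/S$ is bounded above and away from zero.

By the min–max principle, the $\delta_j$ are the eigenvalues of $J$. They are at most $1$ because $\tilde V\ge0$.

The joint efficiency of $m$ statistics is the determinant of the compression of $I-(0\oplus J)$ to their span. By interlacing, this determinant is at least $\prod_{j\le m}(1-\delta_j)$, and it cannot increase when the span is enlarged. Approximating the leading eigenvectors by combinations of finitely many members of the class now gives $\mathcal E=\prod_j(1-\delta_j)$. Moreover,

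$$\prod_j(1-z\delta_j)=\det(I-zJ)=\frac{\det(I-B-zK)}{\det(I-B)}. \tag{8}$$

**The determinant.** We claim that, for all $u,z\in\mathbb C$,

$$\det(I-uB-zK)=D(\tau),\quad\text{where }(D,H)\text{ solves (2) with }D(0)=1,\ H(0)=u. \tag{9}$$

The kernel of $uB+zK$ is $b(s)b(t)\nu(s\wedge t)$, where $\nu(t)=u+z\int_0^t\gamma/R$. For $t_1<\dots<t_m$, subtracting consecutive rows gives the classical identity for such kernels (Gantmacher and Krein, 2002):

$$\det[\nu(t_i\wedge t_j)]=\nu(t_1)\prod_{i=2}^m\{\nu(t_i)-\nu(t_{i-1})\}.$$

Since the trace is the integral along the diagonal, the operator determinant equals Fredholm's series (Simon, 2005, Chapters 3 and 5). It is thus the value at $\tau$ of

$$D(t)=1+\sum_{m\ge1}(-1)^m\int_{0<t_1<\dots<t_m<t}\nu(t_1)\prod_{i=2}^m\{\nu(t_i)-\nu(t_{i-1})\}\prod_{i=1}^m(\kappa R)(t_i)\,dt_1\cdots dt_m .$$

This series and its derivative converge uniformly, because the integrands are bounded by a constant to the power $m$. Differentiating, and then integrating by parts,

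$$D'(t)=-\kappa R(t)\Big[\nu(t)+\int_0^t\{\nu(t)-\nu(c)\}\,dD(c)\Big]=-\kappa R(t)\Big[u+\int_0^tD\,d\nu\Big].$$

With $H=R\,[u+\int_0^tD\,d\nu]$, this is (2), which proves (9). Take $u=1$ in (9) and use (8). The denominator is $D_0(\tau)=1-\|b\|^2>0$. ∎

### S3. Proof of Theorem 3.3

We first record a positivity property of (2).

**Lemma S.1.** *Let $z>0$ satisfy $z\kappa\le\kappa+\ell$ on $[0,\tau]$. Let $(D,H)$ solve (2) with $D(0)=1$ and $0\le H(0)\le z$. Then $0\le H/z\le D\le1$, and*

$$D(t)\ge D(s)\exp\Big(-z\int_s^t\kappa\Big)>0\qquad(s\le t).$$

*If $H(0)=0$, then also $D(\tau)\ge G(\tau)$.*

*Proof.* Put $\bar H=H/z$ and $F=D-\bar H$. Then

$$\bar H'=\gamma F-(\kappa+\ell)\bar H,\qquad F'=-\gamma F+(\kappa+\ell-z\kappa)\bar H. \tag{10}$$

These are the forward equations of a two-state Markov chain that is killed at rate $z\kappa$ in one of its states. Hence $\bar H,F\ge0$, and $D=\bar H+F$ is the probability of not having been killed. It follows that $D'=-z\kappa\bar H\ge-z\kappa D$. If $H(0)=0$, then $F(0)=1$ and $F'\ge-\gamma F$, so $D\ge F\ge G$. ∎

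**Part (a).** On $[0,c_0]$ the system (2) does not involve $z$, so $D_1(c_0)=D_0(c_0)=:d$. Lemma S.1 always applies with $z=1$. It gives $d>0$ and

$$D_1(\tau)\ge d\exp\Big(-\int_{c_0}^\tau\kappa\Big).$$

Since $H_0=R$, we have $D_0(\tau)=d-\int_{c_0}^\tau\kappa R\le d$. The lower bound follows from Theorem 3.2.

Now let $\gamma$ equal a constant $L$ on $[c_0,\tau]$, and let $L\to\infty$. The functions $\kappa$ and $\ell$ and the number $d$ do not depend on $L$. Since $R(t)\le e^{-L(t-c_0)}$, we get $D_0(\tau)\to d$.

For $z=1$ and $t\ge c_0$, (10) gives $0\le F(t)\le e^{-L(t-c_0)}+\sup\ell/L$. Since $D_1'=-\kappa D_1+\kappa F$, it follows that $D_1(\tau)\to d\exp(-\int_{c_0}^\tau\kappa)$.

**Part (b).** We have $p_t'=p_t(1-p_t)(\lambda_0-\lambda_1)\ge0$. On $[c_0,\tau]$ put $\vartheta=\lambda_0/\lambda_1\in[1,\theta]$. Then

$$\kappa=p_t'\,\frac{\vartheta-1}{1+(\vartheta-1)(1-p_t)}\le p_t'\,\frac{\theta-1}{1+(\theta-1)(1-p_t)} .$$

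Integrating, and using $p\le p_{c_0}$ and $p_\tau\le1$,

$$\exp\Big(-\int_{c_0}^\tau\kappa\Big)\ \ge\ \frac{1+(\theta-1)(1-p_\tau)}{1+(\theta-1)(1-p_{c_0})}\ \ge\ \frac1{p+\theta(1-p)} .$$

For sharpness take $c_0=0$ and constant hazards with $\lambda_0=\theta\lambda_1$. The first inequality is then an equality, and $p_\tau\to1$ as $\lambda_1\to\infty$. Part (a) completes the proof. ∎

### S4. Proof of Theorem 3.4

**Part (a).** Since $p_t(1-p_t)\le1/4$,

$$\frac{\kappa}{\kappa+\ell}=\frac{p_t(1-p_t)(\lambda_0-\lambda_1)^2}{p_t(1-p_t)(\lambda_0-\lambda_1)^2+\lambda_0\lambda_1}\le\left(\frac{\lambda_0-\lambda_1}{\lambda_0+\lambda_1}\right)^2\le\eta. \tag{11}$$

So Lemma S.1 applies for $0<z\le1/\eta$. By (9), with $u=0$ and with $u=z$,

$$\det(I-zK)\ge g,\qquad \det\{I-z(B+K)\}>0\qquad(0<z\le1/\eta).$$

Neither determinant vanishes on this interval. Hence $I-K/\eta$ and $I-(B+K)/\eta$ are positive definite. As $\eta<1$, so is $I-B-K/\eta$, which means that $\delta_1<\eta$.

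If $b=0$, then $K=0$ and (3) is trivial. Otherwise put

$$k=(I-K/\eta)^{-1}b,\qquad x=\|b\|^2,\qquad v=\langle b,k\rangle .$$

The rank-one determinant formula gives $\det\{I-(B+K)/\eta\}=\det(I-K/\eta)(1-v/\eta)$. Therefore $0<x\le v<\eta$. The same formula and (8) give

$$\prod_j(1-\delta_j/\eta)=\det(I-K/\eta)\,\frac{1-v}{1-x}\ \ge\ g\,\frac{1-v}{1-x}. \tag{12}$$

It remains to bound the last ratio. We have $\langle k,Kk\rangle=\eta(\|k\|^2-v)$, and $\|k\|^2\ge v^2/x$ by the Cauchy–Schwarz inequality. The function $s\mapsto(s-v)/(s-v^2)$ is increasing for $s>v^2$, so

$$\delta_1\ge\frac{\langle k,Kk\rangle}{\langle k,(I-B)k\rangle}=\eta\,\frac{\|k\|^2-v}{\|k\|^2-v^2}\ge\frac{\eta}{v}\cdot\frac{v-x}{1-x}\ge\frac{v-x}{1-x}.$$

Thus $(1-v)/(1-x)\ge1-\delta_1$, and (12) yields (3).

**Part (b).** Define

$$g_1=\frac{1-d_1/\eta}{1-d_1},\qquad g_j=1-\frac{d_j}{\eta}\quad(2\le j\le m),\qquad g_{m+1}=\frac{g}{g_1\cdots g_m}.$$

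All these numbers lie in $(0,1]$, the last one by hypothesis. Take $p=1/2$ and a large integer $L$. Split $[0,\tau]$ into $2m+1$ intervals, alternately of the following two kinds, starting and ending with the first.

*Censoring intervals.* On the $j$-th of these, let $\lambda_0=\lambda_1=1/L$, and let $\gamma$ be constant with integral $-\log g_j$. Then $\kappa=0$ and $p_t$ is constant. As $L\to\infty$, the transfer map of (2) across the interval tends to

$$(D,H)\mapsto\big(D,\ g_jH+z(1-g_j)D\big).$$

*Failure intervals.* Here let $\gamma=0$. Split the interval into $2L^2$ equal pieces. On these let $(\lambda_0,\lambda_1)$ be constant and alternately proportional to $(\theta,1)$ and $(1,\theta)$, with the smaller hazard integrating to $1/L$ over each piece.

The logit of $p_t$ stays within $(\theta-1)/L$ of zero and returns to zero at the end of the interval. By the identity in (11), $\kappa/(\kappa+\ell)\to\eta$ uniformly. The integral of $\kappa+\ell$ over the interval is at least $2L$. The transfer map therefore tends to

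$$(D,H)\mapsto(D-\eta H,\ 0).$$

These laws satisfy the assumptions of the theorem, and the limits are locally uniform in $z$. Composing the maps, starting from $(1,1)$, gives

$$D_z(\tau)\to\{1-\eta g_1-z\eta(1-g_1)\}\prod_{j=2}^m\{1-z\eta(1-g_j)\}=(1-\eta g_1)\prod_{j=1}^m(1-zd_j).$$

By Theorem 3.2, $\prod_j(1-z\delta_j)\to\prod_{j\le m}(1-zd_j)$ locally uniformly. Hurwitz's theorem, applied to the zeros $1/\delta_j$, gives the stated convergence. ∎

### S5. Proofs of Corollary 3.5 and Theorem 4.1

**Corollary 3.5.** Let $1-\varepsilon_j$ be the eigenvalues of $\Sigma^{-1}\tilde\Sigma$, with the $\varepsilon_j$ in decreasing order. By interlacing and Theorem 3.4(a), $0\le\varepsilon_j\le\delta_j<\eta$. By Theorem 3.3(b), $-\sum_j\log(1-\varepsilon_j)\le\log\theta$.

Comparing power series shows that $-\varepsilon-\log(1-\varepsilon)\le-(\varepsilon/2)\log(1-\varepsilon)$ for $0\le\varepsilon<1$. Hence the Kullback–Leibler divergence of $N(\mu,\tilde\Sigma)$ from $N(\mu,\Sigma)$ is

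$$\frac12\sum_j\{-\varepsilon_j-\log(1-\varepsilon_j)\}\le\frac{\eta}{4}\log\theta .$$

Pinsker's inequality gives the result. ∎

**Theorem 4.1.** Consider first a reference model with $\Pr(X=1)=q$, in which $Z$ is exponential with rate $1$ given $X=1$ and rate $\theta$ given $X=0$. Let $f_1$ and $f_0$ be the two densities. The largest squared correlation between $X$ and a function of $Z$ is attained by $\Pr(X=1\mid Z)$, and equals

$$r(q)=1-\int_0^\infty\frac{f_0f_1}{qf_1+(1-q)f_0}\,dt .$$

The substitution $s=e^{-t}$ shows that $\sup_q r(q)=\eta_+(\theta)$. In the notation of Section 3.1, the integrand is $\ell w/w(0)$. By (11) it is at least $-(1-\eta)w'/w(0)$. Hence $\eta_+(\theta)\le\eta$.

*The bound.* Fix $c\ge c_0$. By ($\mathrm O_\theta$), on $[c,\tau]$ we can write $\lambda_1=\alpha+\xi$ and $\lambda_0=\alpha+\theta\xi$, where $\xi=(\lambda_0-\lambda_1)/(\theta-1)$ and $\alpha,\xi\ge0$.

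Take the reference model with $q=p_c$. Let $T'>c$ be independent of $(X,Z)$ with hazard $\alpha$, and let $T''=\inf\{t\le\tau:\int_c^t\xi\ge Z\}$, with $\inf\emptyset=\infty$. Given $T>c$, the pair $(X,T\wedge\tau)$ has the law of $(X,T'\wedge T''\wedge\tau)$.

So $\varphi(T)$ is represented as a function of $Z$ and independent noise. Averaging over the noise preserves its covariance with $X$ and does not increase its variance. By (5), it follows that

$$\beta(c)^2/w(c)\le\eta_+(\theta)A(c).$$

Now use (1), (6) and the fact that $\gamma=0$ before $c_0$:

$$(V-\tilde V)(0,Q)\le\eta_+(\theta)\int_0^\tau h^2f\Big(\frac1G-1\Big)dt\le\eta_+(\theta)\{1-G(\tau)\}\,\sigma_s^2 .$$

The difference $V-\tilde V$ does not depend on $a$. For the $\mathcal L$-statistic, therefore,

$$1-\frac{\tilde V}{V}=\frac{\omega_s^2}{\omega_b^2+\omega_s^2+2\omega_b\omega_s\rho}\cdot\frac{(V-\tilde V)(0,Q)}{\sigma_s^2},\qquad \rho=\frac{\beta(0)}{\sigma_b\sigma_s}. \tag{13}$$

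Since $h\le0$ and $\lambda_1\le\lambda_0$, we have $\rho\ge0$. This proves the bound.

*Sharpness.* Take $\lambda_1=L$ and $\lambda_0=\theta L$. Let $Q$ be the derivative of $t\mapsto\Pr(X=1\mid T=t)$, which is smooth and positive. Let $\gamma$ be constant on $[0,\varepsilon]$ and zero afterwards, with $G(\varepsilon)=g$.

Write $r_L$ for the squared correlation of $X$ and $\varphi(T)$. As $\varepsilon\to0$, (1) and (6) give

$$\frac{(V-\tilde V)(0,Q)}{\sigma_s^2}\to(1-g)\,r_L,\qquad \rho^2\to g\,r_L .$$

Next let $g\to0$, and then let $L\to\infty$, so that $r_L\to r(p)$. Taking the supremum over $p$ in (13) finishes the proof. ∎

### S6. Groups with different laws

Suppose that each group satisfies (A2) and (A3), and centre each statistic at its target. Then

$$V=\sum_i(1-\pi^{(i)})V^{(i)},\qquad \tilde V=\sum_i(1-\pi^{(i)})\tilde V^{(i)}.$$

Map $(a,Q)$ to $\big(\sqrt{1-\pi^{(0)}}\,y^{(0)},\ \sqrt{1-\pi^{(1)}}\,y^{(1)}\big)$, where $y^{(i)}$ is the vector of Section S2 for group $i$. The joint efficiency of a family is then the determinant of a compression of the identity minus the direct sum of the two loss operators. By interlacing, it is at least $\mathcal E^{(0)}\mathcal E^{(1)}$. ∎

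## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Bofill Roig, M. and Gómez Melis, G. (2020). A class of two-sample nonparametric statistics for binary and time-to-event outcomes. arXiv:2002.01369.

Cox, D. R. (1983). A remark on censoring and surrogate response variables. *Journal of the Royal Statistical Society B*, 45, 391–393.

Farina, R., Goodman, A., Makarov, N. and Fannjiang, C. (2026). A reliable AI-powered Kaplan-Meier estimator. arXiv:2612.17321.

Fleming, T. R., Prentice, R. L., Pepe, M. S. and Glidden, D. (1994). Surrogate and auxiliary endpoints in clinical trials, with potential applications in cancer and AIDS research. *Statistics in Medicine*, 13, 955–968.

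Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition. AMS Chelsea.

Malani, H. M. (1995). A modification of the redistribution to the right algorithm using disease markers. *Biometrika*, 82, 515–526.

Mukhin, Y., Oprea, T., Anderer, A., Yu, C. L. and Bradic, J. (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.

Murray, S. and Tsiatis, A. A. (1996). Nonparametric survival estimation using prognostic longitudinal covariates. *Biometrics*, 52, 137–151.

Murray, S. and Tsiatis, A. A. (2001). Using auxiliary time-dependent covariates to recover information in nonparametric testing with censored data. *Lifetime Data Analysis*, 7, 125–141.

Pepe, M. S. and Fleming, T. R. (1989). Weighted Kaplan-Meier statistics: a class of distance tests for censored survival data. *Biometrics*, 45, 497–507.

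Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd edition. American Mathematical Society.
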